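# Two-variable inequalities with almost divisible capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study systems of inequalities $\pm z_i\pm z_j\ge\beta$ in which each variable is either continuous or a multiple of its own capacity. The mixing set is such a system on a star. We show that feasibility can be decided in polynomial time on every graph, with data in binary, if each distinct capacity is comparable under divisibility with all the others but at most one. This includes the case of two arbitrary capacities. Under any pattern of divisibility assumptions that does not imply this condition, feasibility is NP-complete, and three capacities suffice. For difference constraints with a fixed pattern, linear optimization is polynomial if the pattern is a chain and NP-hard otherwise.

**Keywords:** Mixing set, Divisibility, Two variables per inequality, Scaling, Computational complexity.

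## 1 Introduction

A *capacity system* is a system of the form

$$
\begin{aligned}
\pm z_i\pm z_j&\ge\beta_e && e=ij\in E,\\
\underline z_i\le z_i&\le\overline z_i && i=1,\dots,n,\\
z_i&\in\theta_i\mathbb Z && i\in I.
\end{aligned}\tag{1}
$$

Here $E$ is the edge set of a multigraph, each edge has its own signs, and $I\subseteq\{1,\dots,n\}$. The data are rational and given in binary, the bounds may be infinite, and the *capacities* $\theta_i$ are positive. Setting $z_i=\theta_iy_i$ gives a mixed-integer program with two variables per inequality, in which each variable always has the same coefficient up to sign. The system is *monotone* if the two signs on every edge are opposite.

The generalized mixing set, defined by $s\ge0$ and $s+\theta_iy_i\ge\beta_i$ with $y$ integral, is the case of a star with a continuous center. It becomes monotone when the $y_i$ are negated. Optimizing over it is NP-hard, as shown by Eisenbrand and Rothvoss [8]. For divisible capacities, Zhao and de Farias [21] gave a polynomial algorithm, and Conforti, Di Summa and Wolsey [4] gave a compact extended formulation. Conforti and Zambelli [5] obtained both from a unimodular transformation. Deppert, Jansen and Klein [6] considered the star with two-sided inequalities, for which feasibility is NP-hard in general and polynomial for divisible capacities.

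Less is known on arbitrary graphs. Integer feasibility with two variables per inequality is NP-complete (Lagarias [13]). The general algorithms [1, 10, 11] are pseudo-polynomial, as is bound propagation [2]. Polynomial algorithms exist for unit coefficients [12] and for bounded subdeterminants [9]. De Vlas [7] gave one for monotone inequalities whose coefficients are powers of a fixed constant, where the coefficient of a variable may depend on the row. Extended formulations for one capacity together with continuous variables are studied in [3].

We determine how much divisibility is needed when the graph is arbitrary. Two capacities are *comparable* if one is an integer multiple of the other. A set of distinct capacities is *almost divisible* if each member is incomparable with at most one other member. Examples are any divisible set, any set of two numbers, and the series $1,2,5,10,20,50,\dots$

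**Theorem 1** *If the capacities are almost divisible, then in polynomial time one can find a solution of (1) or decide that there is none. The graph, the signs and the number of capacities are unrestricted.*

To our knowledge, no polynomial algorithm was known even for two capacities.

To state the converse, let $\Pi$ be a finite poset. A *system with pattern $\Pi$* has a capacity $\theta^a$ for each $a\in\Pi$, such that $\theta^a$ divides $\theta^b$ whenever $a\preceq b$. Every $\theta_i$ is one of the $\theta^a$, and nothing else is assumed about them.

**Theorem 2** *Fix a finite poset $\Pi$, and consider monotone systems with pattern $\Pi$.*

*(i) If $\Pi$ is a chain, linear optimization is polynomial.*

*(ii) If $\Pi$ is not a chain, but each element is incomparable with at most one other, feasibility is polynomial and linear optimization is NP-hard.*

*(iii) In all other cases, feasibility is NP-complete.*

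We also show that optimization over monotone systems is NP-hard for an unbounded number of divisible capacities. So the optimization result of [5, 21] does not extend from stars to all graphs unless P = NP. For nonnegative variables and costs, Theorem 1 does give approximation algorithms (Corollary 9). All our hardness results use capacities encoded in binary.

The main work is the case of two capacities $p$ and $q$. Divisibility helps because translating all variables by the larger capacity preserves a monotone system. For coprime $p$ and $q$ the period is $pq$, which is too long to be of use. We use instead translations that move the two classes of variables by *almost* the same amount. These preserve every chain of roundings in which no rounding is close to its threshold. A rounding that is close to its threshold nearly determines the relative position of the two lattices, so its consequences fit in a small table. We compute such tables by repeated squaring, and halve the meaning of "close" until the computation is exact.

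## 2 The transformed problem

After scaling, all capacities, right-hand sides and finite bounds are even integers. Once the $z_i$ with $i\in I$ are fixed, the remaining system has coefficients $\pm1$ and even right-hand sides. A linear function that attains its minimum over such a system does so at an integer point [10]. So we may give the continuous variables capacity 1, which divides all the others.

From now on, variable $i$ has a positive integer capacity $c_i$. By [20, Section 17.1], we may impose $|z_i|\le M$, for an $M$ of polynomial encoding size, without losing feasibility or a finite optimum.

**Closures.** Given a digraph $(V,A)$ with capacities $c_v$ and integer lengths $b_e$, consider

$$
x_v\ge x_u+b_e,\qquad e=(u,v)\in A.\tag{2}
$$

Let $\mathcal Z$ be the set of vectors with $x_v\in c_v\mathbb Z\cup\{-\infty\}$ for all $v$. Write $\lceil a\rceil_v$ for the least multiple of $c_v$ that is at least $a$. A vector of $\mathcal Z$ is *closed* if it satisfies (2). It is a *solution* if it is also finite.

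Componentwise minima and maxima of closed vectors are closed. So are their translates by a common multiple of the capacities. Hence, if (2) has a solution, every $z\in\mathcal Z$ lies below one, and there is a least closed vector $\operatorname{cl}(z)\ge z$. The *closure problem* is to decide whether (2) has a solution and, if so, to compute $\operatorname{cl}(z)$.

The next lemma adds bisection to a standard argument for 2SAT and two-variable systems; see [1, 10].

**Lemma 3** *Finding a solution of (1), or deciding that there is none, reduces to $O(n\log M)$ closure problems with the same capacities and finite $z$.*

*Proof.* Let $V=\{\pm1,\dots,\pm n\}$, and put $z_{-i}=-z_i$ and $c_{-i}=c_i$. Each two-variable inequality reads $z_u+z_v\ge b$. For it we create the arcs $(-u,v)$ and $(-v,u)$, of length $b$. The bounds read $z\ge\ell^0$ for a finite $\ell^0\in\mathcal Z$. Call $\ell\ge\ell^0$ *good* if it is closed and $\ell_u+\ell_{-u}\le0$ for all $u$.

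Suppose that (1) has a solution $z$. We claim that every good $\ell$ lies below a solution of (1). Let $z'_u$ be the point of $[\ell_u,-\ell_{-u}]$ nearest to $z_u$, and consider an inequality $z_u+z_v\ge b$. It holds for $z'$ if neither entry has decreased. If, say, $z'_u<z_u$, then $z'_u=-\ell_{-u}$ and $z'_v\ge\ell_v\ge\ell_{-u}+b$, so it holds again. This proves the claim. Conversely, if $\ell\ge\ell^0$ lies below a solution of (1), then so does $\operatorname{cl}(\ell)$, which is therefore good.

Start with $\ell=\operatorname{cl}(\ell^0)$. While some interval $[\ell_i,-\ell_{-i}]$ contains several multiples of $c_i$, split them into two halves. Each half is selected by raising $\ell_i$ or $\ell_{-i}$. If (1) is feasible, one of the two raised vectors has a good closure, and we continue with that closure. In the end $\ell_u+\ell_{-u}=0$ for all $u$, so $\ell$ solves (1). If (2) has no solution, or at some stage we obtain no good vector, then (1) is infeasible. $\square$

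Next we eliminate the variables, smallest capacities first. For a divisible chain this is the exact case of Fourier–Motzkin elimination over the integers; compare [7, 18].

**Lemma 4** *For almost divisible capacities and finite $z$, the closure problem reduces in polynomial time to closure problems with at most two distinct capacities.*

*Proof.* If $p$ and $q$ are incomparable, every other capacity is comparable with both. It then divides both or is a multiple of both. So the sorted capacities split into blocks of size one or two, and each member of a block divides all members of later blocks.

Let $\{p,q\}$ be the first block, where possibly $p=q$, and let $U$ be the set of its nodes. If the subsystem induced by $U$ has no solution, we stop. Otherwise we compute the following closures in that subsystem:

- $y^0$, the closure of $z|_U$;
- for each $u\notin U$, the closure $y^u$ of the vector whose entry $v$ is the maximum of $\lceil b_e\rceil_v$ over the arcs $e=(u,v)$, or $-\infty$ if there is no such arc.

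Fix values $x_u\in c_u\mathbb Z$ for $u\notin U$. They are multiples of both $p$ and $q$. Hence the least vector on $U$ that lies above $z|_U$ and satisfies all arcs with head in $U$ is

$$
x_v=\max\Big\{y^0_v,\ \max_{u\notin U}\,(y^u_v+x_u)\Big\},\qquad v\in U.\tag{3}
$$

Substituting (3) into an arc $e=(v,u')$ that leaves $U$ gives the bound $x_{u'}\ge y^0_v+b_e$ and the inequalities $x_{u'}\ge x_u+y^u_v+b_e$. Thus the solutions above $z$ project onto the solutions of a system of the same form on $V\setminus U$, above a new finite vector. Among parallel arcs we keep the longest. We then recurse, and recover the entries on $U$ from (3).

By Lemma 5 below, each elimination adds $O(\log(|V|pq))$ bits to the largest number. $\square$

## 3 The algorithm

We now solve the closure problem when $V$ is partitioned into a set $X$ of nodes of capacity $p$ and a set $Y$ of nodes of capacity $q$. For a single capacity, take $q=p$ and $Y=\emptyset$. Dividing by $\gcd(p,q)$ and rounding the lengths up, we may assume that $p$ and $q$ are coprime.

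An arc is a *cross arc* if it joins $X$ and $Y$, and an *inner arc* otherwise. We round the length of each inner arc up to a multiple of the capacity of its ends. None of these roundings changes the closed vectors. In this section,

$$
n=|V|,\qquad m=|A|,\qquad L=\lceil\log_2(2npq)\rceil .
$$

**Derivations and shifts.** For real $\sigma\ge0$, a vector of $\mathcal Z$ is *$\sigma$-closed* if it satisfies (2) after the length of every cross arc is reduced by $\sigma$.

A *derivation* is a walk $v_0,e_1,v_1,\dots,e_k,v_k$ together with values $t_i\in c_{v_i}\mathbb Z$. The *margin* of its $i$th step is the integer

$$
t_{i-1}+b_{e_i}+c_{v_i}-t_i .
$$

It is a *$\sigma$-derivation* if all inner steps have positive margin and all cross steps have margin greater than $\sigma$. In that case, every $\sigma$-closed $x$ with $x_{v_0}\ge t_0$ has $x_{v_k}\ge t_k$. Indeed, each step gives $x_{v_i}>t_i-c_{v_i}$, and so $x_{v_i}\ge t_i$.

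A *shift* is a pair $\lambda=(\lambda_X,\lambda_Y)\in p\mathbb Z\times q\mathbb Z$. We view it as the vector equal to $\lambda_X$ on $X$ and to $\lambda_Y$ on $Y$. Its *defect* is $|\lambda_X-\lambda_Y|$. Subtracting a shift of defect at most $\delta$ has two effects:

- a $\sigma$-closed vector becomes $(\sigma+\delta)$-closed;
- in a derivation, inner margins are unchanged and cross margins change by at most $\delta$.

**Lemma 5** *Suppose that (2) has a solution. Every finite entry $\operatorname{cl}(z)_v$ is the last value of a $0$-derivation that starts at some node $u$ with value $z_u$ and ends at $v$. This derivation has at most $npq$ steps, each changing the value by at most $\max_e|b_e|+pq$.*

*Proof.* Start from $x=z$. As long as some arc $e=(u,v)$ is violated, raise $x_v$ to $\lceil x_u+b_e\rceil_v$. The process stays below $\operatorname{cl}(z)$, so it ends there. Tracing an entry back gives a $0$-derivation with the stated bound on each step. Successive visits of this derivation to a node have strictly increasing values.

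Suppose that two such values differ by a multiple $\Delta>0$ of $pq$. The shift $(\Delta,\Delta)$ has defect zero, so the part between the two visits can be repeated forever. This gives arbitrarily large lower bounds on an entry of $\operatorname{cl}(z)$, a contradiction. Hence each node is visited at most $pq$ times. $\square$

**Operators.** An *operator* is a map $\Phi:\mathcal Z\to\mathcal Z$ with $\Phi(z)\ge z$. We use two properties.

- $\Phi$ is *$\sigma$-sound* if $z\le x$ implies $\Phi(z)\le x$ for every $\sigma$-closed $x$.
- $\Phi$ *covers* a derivation if $z_{v_0}\ge t_0$ implies $\Phi(z)_{v_k}\ge t_k$.

A $\sigma$-sound operator is also $\sigma'$-sound for $0\le\sigma'\le\sigma$. Compositions of $\sigma$-sound operators are $\sigma$-sound. If $\Phi$ covers $D$ and $\Psi$ covers a derivation $D'$ that continues $D$, then $\Psi\circ\Phi$ covers their concatenation.

Let $B_\sigma$ be one round of propagation. That is, $B_\sigma(z)_v$ is the maximum of $z_v$, of $\lceil z_u+b_e\rceil_v$ over the inner arcs $e=(u,v)$, and of $\lceil z_u+b_e-\sigma\rceil_v$ over the cross arcs $e=(u,v)$. This operator is $\sigma$-sound and covers all $\sigma$-derivations with one step.

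Squaring an operator doubles the cost of evaluating it. The following lemma removes this cost, at the price of a small loss of margin.

**Lemma 6** *Let $\Phi$ be $\sigma$-sound, let $0<\delta\le\sigma$, and let $H$ be a positive integer. With at most $mH$ evaluations of $\Phi$, one can construct an operator $T$ with the following properties.*

*(a) $T$ is given by a table of at most $mH$ entries. It is evaluated, without using $\Phi$, by solving one integer program in two variables per entry.*

*(b) $T$ is $(\sigma-\delta)$-sound.*

*(c) Let $D$ be a derivation whose first step is a cross step with margin in $(0,H\delta]$. If $\Phi$ covers $D-\lambda$ for every shift $\lambda$ of defect at most $\delta$, then $T$ covers $D$.*

*Proof.* For each cross arc $e=(u,v)$ and each $j=1,\dots,H$, find $t\in c_u\mathbb Z\cap[0,pq)$ and $t'\in c_v\mathbb Z$ with

$$
t+b_e+c_v-t'=\lfloor j\delta\rfloor .
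$$

They exist because $p$ and $q$ are coprime. Let $y$ be the image under $\Phi$ of the vector equal to $t$ at $u$ and to $-\infty$ elsewhere. Store the entry $(u,t,y)$.

Define $T(z)$ as the componentwise maximum of $z$ and of all vectors $y+\lambda$, where $(u,t,y)$ is an entry with $z_u$ finite and $\lambda$ is a shift satisfying

$$
|\lambda_X-\lambda_Y|\le\delta,\qquad t+\lambda_u\le z_u.\tag{4}
$$

For a given entry, the set of these shifts is nonempty, bounded above and closed under componentwise maxima. So it has a greatest element, which is found by maximizing $\lambda_X+\lambda_Y$. This proves (a).

Let $x\ge z$ be $(\sigma-\delta)$-closed, and let $\lambda$ satisfy (4). Then $x-\lambda$ is $\sigma$-closed, and its entry at $u$ is at least $t$. Since $\Phi$ is $\sigma$-sound, $y\le x-\lambda$. This proves (b).

For (c), let the first step of $D$ use the arc $e=(u,v)$, with values $t_0,t_1$ and margin $\mu$. Put $j=\lceil\mu/\delta\rceil$, so that $1\le j\le H$. As $\mu$ is an integer, $\mu\le\lfloor j\delta\rfloor<\mu+\delta$.

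Take the $t,t',y$ that belong to $e$ and $j$, and define a shift by $\lambda_u=t_0-t$ and $\lambda_v=t_1-t'$. Its defect is $\lfloor j\delta\rfloor-\mu<\delta$. The derivation $D-\lambda$ starts at $u$ with value $t$ and is covered by $\Phi$. Hence $y_{v_k}\ge t_k-\lambda_{v_k}$. If $z_u\ge t_0$, then $\lambda$ satisfies (4), and so $T(z)_{v_k}\ge t_k$. $\square$

Part (c) is where we use that there are only two capacities: a single cross step determines the entire shift.

Call an operator *$\sigma$-accurate* if it is $(\sigma/2)$-sound and covers all $\sigma$-derivations with at most $2^L$ steps.

**Lemma 7** *Let $\sigma>0$ and let $\Phi$ be $\sigma$-accurate. With $L$ applications of Lemma 6, each with $H=16L$, one obtains a table $T$ such that $T\circ\Phi$ is $(\sigma/2)$-accurate.*

*Proof.* Put $\delta=\sigma/(8L)$, so that $H\delta=2\sigma$. Let $\Psi_0=\Phi\circ B_{3\sigma/8}$. For $r=0,\dots,L-1$, let $\Psi_{r+1}$ be the table that Lemma 6 constructs from $\Psi_r\circ\Psi_r$. By Lemma 6(b), $\Psi_r$ is $(3\sigma/8-r\delta)$-sound. Thus $T=\Psi_L$ is $(\sigma/4)$-sound, and so is $T\circ\Phi$.

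An *$r$-piece* is a derivation with at most $2^L$ steps such that

- its first step is a cross step with margin in $(3\sigma/8+r\delta,\ 2\sigma-r\delta]$, and
- its remaining steps form a $(\sigma+r\delta)$-derivation.

We claim that $\Psi_r$ covers every concatenation of at most $2^r$ $r$-pieces. For $r=0$, the first step of a piece is covered by $B_{3\sigma/8}$ and the rest by $\Phi$.

Now let $D$ be a concatenation of at most $2^{r+1}$ $(r+1)$-pieces. Subtracting a shift $\lambda$ of defect at most $\delta$ turns each of them into an $r$-piece. By induction, $\Psi_r\circ\Psi_r$ covers $D-\lambda$. By Lemma 6(c), $\Psi_{r+1}$ covers $D$. This proves the claim.

Finally, take a $(\sigma/2)$-derivation with at most $2^L$ steps. Cut it just before every cross step of margin at most $9\sigma/8$. The initial part, which may have no steps, is a $\sigma$-derivation and is covered by $\Phi$. Since $L\delta=\sigma/8$, all the other parts are $L$-pieces. There are at most $2^L$ of them, so $T$ covers their concatenation. $\square$

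*Proof of Theorem 1.* By Lemmas 3 and 4, it suffices to solve the closure problem of this section.

Start with $\sigma=\max\{p,q\}$ and with $\Phi$ equal to the $n$-fold composition of $B_\sigma$. While $\sigma\ge1$, construct $T$ as in Lemma 7, replace $\Phi$ by $T\circ\Phi$, and halve $\sigma$. There are at most $L$ such phases.

Assume that (2) has a solution, so that no cycle has positive length. For the initial $\sigma$, every step of a $\sigma$-derivation satisfies $t_i\le t_{i-1}+b_{e_i}$. Hence the value never increases along a closed subwalk. Such a subwalk can be deleted without lowering any remaining margin or the last value. So the initial $\Phi$ covers all $\sigma$-derivations, and it is $\sigma$-accurate.

By Lemma 7, the final $\Phi$ is $\sigma$-accurate for some $\sigma<1$. Since margins are integers, it covers all $0$-derivations with at most $2^L$ steps. Lemma 5 then gives $\Phi(z)\ge\operatorname{cl}(z)$, and soundness gives $\Phi(z)\le\operatorname{cl}(z)$. It follows that (2) has a solution if and only if the finite vector $\Phi(0)$ is closed, and that in this case $\Phi=\operatorname{cl}$.

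We now bound the running time, whether or not (2) has a solution. Each table has $O(mL)$ entries, and $\Phi$ contains at most $L$ tables. The first table of a phase needs $O(mL)$ evaluations of $\Phi$. Each later table needs $O(mL)$ evaluations of the preceding table. Altogether we solve $O(m^2L^4)$ integer programs in two variables, each in polynomial time [14].

It remains to bound the numbers. Say that an operator has *reach* $R$ if every finite entry of its output is within $R$ of a finite entry of its input. Each $B_\sigma$ that we use has reach $\max_e|b_e|+pq$, and reaches add under composition.

Both components of the greatest shift satisfying (4) are within $pq$ of $z_u-t$, because $\delta\le pq$ and multiples of $pq$ give shifts of defect zero. So passing to a table adds at most $pq$ to the reach. We square $O(L^2)$ times in all. Therefore every reach is at most $2^{O(L^2)}(\max_e|b_e|+pq)$, which has polynomial encoding size. $\square$

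## 4 Optimization

For a fixed number of divisible capacities we use discrete convex analysis. A function on an integer box is *$L^\natural$-convex* if

$$
f(x)+f(y)\ge f(\lceil (x+y)/2\rceil)+f(\lfloor (x+y)/2\rfloor)
$$

for all $x,y$ in the box. We need three facts from Murota [15, Chapters 7 and 10].

1. A sum of univariate convex functions of variables and of differences of variables is $L^\natural$-convex.
2. The property is preserved by fixing variables, by minimizing over variables, and by the substitution $x\mapsto kx$ for a positive integer $k$.
3. An $L^\natural$-convex function on a box can be minimized in polynomial time, given an evaluation oracle and the box in binary.

**Lemma 8** *For fixed $k$, linear optimization over monotone systems with $k$ divisible capacities is polynomial.*

*Proof.* Feasibility is decided by Theorem 1, and unboundedness then by linear programming. So assume that there is an optimum. After the reduction of Section 2, which adds at most one capacity, let the capacities be $c^1\mid\dots\mid c^k$. Take $M$ to be a multiple of $c^k$, and the objective $w$ to be integral.

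On $[-M,M]^n$, let $f_0(z)$ be $w^\top z$ plus $2M\|w\|_1+1$ times the total violation of the inequalities and bounds. The minimizers of $f_0$ subject to $z_i\in c_i\mathbb Z$ are optimal solutions. Let $f_j$ be obtained from $f_{j-1}$ by minimizing over the variables of capacity $c^j$.

Restrict all arguments of $f_{j-1}$ to multiples of $c^j$, and measure them in units of $c^j$. The resulting function is $L^\natural$-convex. For $j=1$ this is the first fact. For larger $j$ it follows by induction from the second, as $c^j/c^{j-1}$ is an integer. By the third fact, one evaluation of $f_j$ takes polynomially many evaluations of $f_{j-1}$. The recursion has depth $k$. $\square$

For any number of almost divisible capacities, Theorem 1 gives a polynomial counterpart of the pseudo-polynomial 2-approximation of [10].

**Corollary 9** *Consider the minimization of $w^\top z$ over (1), where $w\ge0$, the bounds include $z\ge0$, and the capacities are almost divisible. For $0<\varepsilon\le1$, a $(2+\varepsilon)$-approximation can be found in time polynomial in the input size and $1/\varepsilon$. The factor improves to $1+\varepsilon$ if the system becomes monotone when some variables are negated.*

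*Proof.* Put $\tau_0=0$ and $\tau_{k+1}=\lfloor(1+\varepsilon/2)\tau_k\rfloor+1$, until $M$ is exceeded. Map a solution $z$ to the $0/1$ vector $\varphi(z)$ that records the conditions $z_i\ge\tau_k$, for $k\ge1$. Give coordinate $(i,k)$ the weight $w_i(\tau_k-\tau_{k-1})$. Then $w^\top z$ lies between the weight of $\varphi(z)$ and $1+\varepsilon/2$ times that weight.

The solutions of (1) are closed under the componentwise median of three vectors, and so is their image $F$. Hence $F$ is described by the clauses with at most two literals that are valid on it [19]. By adding bounds, Theorem 1 lets us test each such clause and find a preimage of any point of $F$.

Minimum-weight 2SAT can be approximated within a factor 2 [10], which gives the first claim. In the second case, $F$ is closed under minima and maxima once the coordinates of the negated variables are complemented. It is then described by implications and fixed coordinates, so a point of minimum weight is found by a minimum cut [17]. $\square$

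## 5 Hardness

Two capacities can imitate a divisible chain of any length. We obtain this from the classical best-approximation property of continued fractions. Nguyen and Pak [16] used continued fractions in a related way, to prove hardness of short Presburger sentences.

Given integers $\kappa_0,\dots,\kappa_m\ge8$, put $(g_{-1},h_{-1})=(0,1)$, $(g_0,h_0)=(1,0)$, and

$$
(g_{j+1},h_{j+1})=\kappa_j(g_j,h_j)+(g_{j-1},h_{j-1}).
$$

Then $h_{j+1}g_j-g_{j+1}h_j=(-1)^j$. Let $q=g_{m+1}$, $p=h_{m+1}$, and $r_j=(-1)^j(pg_j-qh_j)$. We have $r_{m+1}=0$, $r_m=1$ and $r_{j-1}=\kappa_jr_j+r_{j+1}$. So $r_{j-1}\ge8r_j>0$ for $0\le j\le m$. For $j=1,\dots,m$, define

$$
K_j=\{x\in\mathbb Z:\ |px-qy|\le3r_j\text{ for some }y\in\mathbb Z\}.
$$

**Lemma 10** *(a) $K_j$ contains every sum $\sum_{i=j}^md_ig_i$ with $d_i\in\{0,1,2\}$.*

*(b) Distinct elements of $K_j$ differ by at least $g_j$.*

*Proof.* For (a), take $y=\sum_{i\ge j}d_ih_i$. Then $|px-qy|\le2\sum_{i\ge j}r_i\le3r_j$.

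If (b) fails, there are integers $x,y$ with $0<x<g_j$ and $|px-qy|\le6r_j<r_{j-1}$. By unimodularity, $(x,y)=\alpha(g_{j-1},h_{j-1})+\beta(g_j,h_j)$ for integers $\alpha,\beta$. The condition $0<x<g_j$ forces $\alpha\ne0$ and $\alpha\beta\le0$. But then $|px-qy|=|\alpha r_{j-1}-\beta r_j|\ge r_{j-1}$, a contradiction. $\square$

Consider the system

$$
x_{m+1}=0,\qquad 0\le x_j-x_{j+1}\le g_j,\qquad x_j\in K_j,\qquad j=1,\dots,m.\tag{5}
$$

In the variables $px_j$ and $qy_j$, it is a monotone system with capacities $p$ and $q$. Its solutions are exactly those with

$$
x_j=\sum_{i\ge j}d_ig_i,\qquad d\in\{0,1\}^m.\tag{6}
$$

This follows by downward induction on $j$. Both $x_{j+1}$ and $x_{j+1}+g_j$ lie in $K_j$ by Lemma 10(a), and no number between them does by Lemma 10(b).

**Lemma 11** *Feasibility is NP-complete for monotone systems with capacities of the form $q$, $p$ and $Np$, even if only one variable has capacity $Np$.*

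*Proof.* Membership in NP follows from [20, Section 17.1]. Take a Subset Sum instance with positive integers $a_1,\dots,a_m$ and a target $a_0$, where $0\le a_0\le S=\sum_{j=1}^m a_j$. Choose $N>S$ coprime with $a_1,\dots,a_m$, for instance $N=1+S\prod_{j=1}^m a_j$.

For $j=0,\dots,m-1$, choose $\kappa_j\in\{8,\dots,N+7\}$ so that $g_{j+1}\equiv a_{j+1}\pmod N$. This is possible because, by induction, $g_j$ is invertible modulo $N$. Put $\kappa_m=8$. All these numbers have polynomial size.

Add to (5) an integer variable $s$ and the equation $px_1-Nps=pa_0$. By (6), the system is feasible if and only if $\sum_jd_ja_j\equiv a_0\pmod N$ for some $d\in\{0,1\}^m$. Since $N>S$, this congruence is an equality. $\square$

**Lemma 12** *Linear optimization over monotone systems is NP-hard for two capacities. It is also NP-hard for an unbounded number of divisible capacities.*

*Proof.* Let $G$ be a graph on $\{1,\dots,m-1\}$, and take all $\kappa_j=8$. For each edge $jk$ of $G$ with $j<k$, add to (5) new integer variables $s,t,t'$ and the constraints

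$$
s\in K_{k+1},\qquad x_k\le s\le x_k+g_{k+1}-g_k,
$$

$$
t\ge x_j,\qquad t\ge x_{k+1}+g_k,\qquad t'\ge x_{j+1},\qquad t'\ge s.
$$

Like the $x_j$, these variables are multiplied by $p$, so the capacities are still $p$ and $q$.

By Lemma 10, $K_{k+1}$ meets the interval $[x_{k+1},x_{k+1}+g_{k+1}]$ exactly in its two ends. Hence $s=x_{k+1}+d_kg_{k+1}$. Each $g_i$ exceeds the sum of its predecessors, so the least feasible values of $t$ and $t'$ are

$$
t=x_{k+1}+g_k+d_k(x_j-x_k),\qquad t'=s+(1-d_k)(x_{j+1}-x_k).
$$

Therefore the minimum over $t,t'$ of the affine function

$$
\psi_{jk}=\big(t+t'-s-x_{j+1}+x_k-x_{k+1}-g_k\big)/g_j
$$

is $d_k(x_j-x_{j+1})/g_j=d_jd_k$. Also, $d_j=(x_j-x_{j+1})/g_j$ is linear in the variables. So minimizing the affine function $\sum_{jk\in E(G)}\psi_{jk}-\sum_{j<m}d_j$ gives

$$
\min_{d\in\{0,1\}^m}\Big(\sum_{jk\in E(G)}d_jd_k-\sum_{j<m}d_j\Big),
$$

which is minus the stability number of $G$.

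For the second claim, use the same construction with $g_j=8^j$ and $K_j=g_j\mathbb Z$. Both parts of Lemma 10 still hold, and membership in $K_j$ is now imposed by giving the variable capacity $g_j$. $\square$

*Proof of Theorem 2.* Part (i) is Lemma 8. In case (ii) the capacities are almost divisible, so feasibility is polynomial by Theorem 1.

In case (iii), some $a\in\Pi$ is incomparable with two elements $b$ and $b'$, which we name so that $b'\not\preceq b$. Assign to $a,b,b'$ the values $q,p,Np$ of Lemma 11. For $d\in\Pi$, let $\theta^d$ be the least common multiple of the values of those among $a,b,b'$ that are $\preceq d$, or 1 if there are none. These capacities have pattern $\Pi$, and $\theta^a=q$, $\theta^b=p$, $\theta^{b'}=Np$. So Lemma 11 applies.

The same argument, with one incomparable pair and Lemma 12, gives the hardness statement in (ii). $\square$

**Example.** Take $a_1=2$, $a_2=3$ and $N=7$ in Lemma 11. With $(\kappa_0,\kappa_1,\kappa_2)=(9,8,8)$ we get $g_1=9$, $g_2=73$, $p=65$, $q=593$, $r_1=8$ and $r_2=1$. System (5) is

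$$
\begin{aligned}
0\le x_2&\le73,&\qquad -3\le65x_2-593y_2&\le3,\\
0\le x_1-x_2&\le9,& -24\le65x_1-593y_1&\le24.
\end{aligned}
$$

The feasible values of $x_1$ are $0,9,73,82$. Their residues modulo 7 are the subset sums $0,2,3,5$. One further variable, of capacity $7\cdot65=455$, prescribes this residue. The capacity 593 is then incomparable with both 65 and 455, which is the configuration that Theorem 1 excludes.
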